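# The Worst-Case Value of Unlabeled Data for Efficient Learning from Inaccurate Supervision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unlabeled data are widely used to compensate for labels that are scarce and noisy. We ask how many labels they can save a polynomial-time learner when the true labels come from a known class, the instance distribution is arbitrary, and the noise is instance-dependent with a known bound. Suppose a semi-supervised learner uses $m$ labels, with $m$ polynomial in the inverse accuracy. We convert it into an efficient supervised learner that uses $O(m)$ examples without noise, $m\exp(O(\sqrt{\log m}))$ examples under one-sided noise of constant hardness, and $O(m^2)$ examples under two-sided noise.

Assuming the hardness of variants of learning parity with noise, we then give matching separations for artificial classes of VC dimension at most one. The one-sided bound is attained for every constant hardness. The exponent 2 is optimal for two-sided noise of inverse-polynomial rate. For every constant two-sided rate, $m^{1+\Omega(1/\log\log m)}$ examples can be necessary, which is more than one-sided noise ever requires.

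## 1 INTRODUCTION

Training labels are often both incomplete and inaccurate. In bug detection, for example, few files are inspected, and an inspector is more likely to miss a subtle bug than an obvious one. Zhang, Zhao, Jiang and Zhou [23] modeled this situation by one-sided instance-dependent noise. They argued that unlabeled data defend against such noise, and they left noise on both classes as an open problem.

Their theoretical evidence is an upper bound on the risk of one method. Such a bound does not say whether a better supervised method could do as well. In this paper we compare the best learners of the two kinds: *by how much can unlabeled data reduce the number of noisy labels that an efficient learner needs?*

We require learners to succeed on every instance distribution, so no cluster or manifold assumption is available. Without limits on computation, VC theory then leaves little room for unlabeled data [12, 16]. Efficient learners, however, can need far more examples than VC theory predicts [6]. For them, we show that the answer depends on the type of noise.

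**Table 1: Examples needed to replace an efficient semi-supervised learner with $m=M\varepsilon^{-c}$ labels at accuracy $\varepsilon$.** The upper bounds are unconditional. The lower bounds hold at $\varepsilon=1/4$, for specially built classes, under the hardness assumptions of Theorems 4 and 5. The constant $\delta>0$ is arbitrary.

| Noise | Always sufficient | Sometimes necessary |
|---|---|---|
| None | $O(m)$ | |
| One-sided, constant hardness | $m\,e^{O(\sqrt{\log m})}$ | $m\,e^{\Omega(\sqrt{\log m})}$ |
| Two-sided, constant rate | $O(m^2)$ | $m^{1+\Omega(1/\log\log m)}$ |
| Two-sided, inverse-polynomial rate | $O(m^2)$ | $m^{2-\delta}$ |

One mechanism explains the table. A supervised learner can treat its own sample as the whole population, which makes unlabeled data free. The only obstacle is that the simulated learner may draw one instance several times and expect independent noisy labels. Our contributions are as follows.

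1. We show how to turn one noisy label into several, without knowing its noise rate. This gives the subquadratic upper bounds for noisy labels.
2. We show how to turn any problem in which repeated labels help computationally into one in which unlabeled data help. This gives the lower bounds.
3. We determine a trade-off between noise and unlabeled data. If the supervised learner faces two-sided rate $(\eta/4)^k$ instead of $\eta$, then $O(m^{1+1/k})$ examples suffice. For inverse-polynomial $\eta$, and assuming that low-noise parity learning is hard, this exponent is optimal for every $k$.

Section 2 reviews related work and Section 3 fixes the model. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2 RELATED WORK

**Incomplete supervision.** Ben-David, Lu and Pál [3] asked whether unlabeled data help without assumptions that link labels to the instance distribution. The information-theoretic question is studied further in [5, 11, 12]. Dughmi and Pour [9, 10] obtain a quadratic relation in a different, instance-optimal comparison, together with an impossibility result for oracle-efficient learners. Our noise-free and quadratic upper bounds are elementary. They combine leave-one-out symmetry [14] with a birthday argument in the spirit of that work. The main new results are the subquadratic simulations under noise and the matching separations.

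**Inaccurate supervision.** Instance-independent noise goes back to [2], and our two-sided model is Massart noise [16]. The benefit of labeling an instance repeatedly is well known [21]. Our label copiers use Chebyshev extrapolation and a product of the type introduced by Newman [18]. Related dual constructions appear in lower bounds for rational approximation [22].

**Computational sample complexity.** Decatur, Goldreich and Ron [6] separated efficient from information-theoretic sample complexity by spreading a secret over many examples. We borrow that idea. It is not enough by itself, because our semi-supervised learner must also succeed on distributions that reveal too few shares of the secret. Repeated labels handle those distributions.

## 3 PRELIMINARY

### 3.1 Incomplete and Inaccurate Supervision

A class consists of functions from $n$-bit instances to $\{\pm1\}$, for infinitely many $n$. An *environment* consists of a distribution $D$, a target $f$ in the class, and flip probabilities $e(x)$. A labeled example is $(x,\hat y)$, where $x\sim D$ and $\hat y$ is $f(x)$ flipped with probability $e(x)$. An unlabeled example is $x\sim D$. All examples are independent. The true risk is
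$$R(g)=\Pr_{x\sim D}[g(x)\ne f(x)].$$

**Definition 1 (Noise level).** An environment has level $\nu=(\nu_+,\nu_-)$ if $e(x)\le\nu_{f(x)}$ for every $x$. *One-sided noise of hardness* $h\in(0,1)$ is level $(h,0)$. *Two-sided noise of rate* $\eta\in(0,1/2)$ is level $(\eta,\eta)$.

A learner has *risk $\varepsilon$ at level $\nu$* if its output satisfies $\mathbb E R(g)\le\varepsilon$ in every environment of that level. A supervised learner receives only labeled examples. A semi-supervised learner also receives as many unlabeled examples as it asks for.

A learner is *efficient* if it outputs a circuit in time $\mathrm{poly}(n,1/\varepsilon)$. It may toss coins with efficiently computable biases. It has *label bound* $M\varepsilon^{-c}$ if, for every $\varepsilon\le1/2$, it attains risk $\varepsilon$ with at most that many labeled examples. Here $c\ge1$ is a constant and $M=M(n)\le\mathrm{poly}(n)$ is known.

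We say that supervised learning *needs* $N(n)$ examples for a given risk if no efficient supervised learner attains that risk with fewer examples for all large $n$.

### 3.2 Hardness Assumptions

These assumptions are used only in Section 5.

**Definition 2 (Learning parity with noise).** A sample of $\mathrm{LPN}(q,d,\tau)$ is $(z,\langle z,\sigma\rangle+\xi)$. The secret $\sigma\in\mathbb F_q^d$ is uniform and is shared by all samples, and $z\in\mathbb F_q^d$ is uniform. The error $\xi$ is uniform in $\mathbb F_q$ with probability $\tau$ and is zero otherwise. The problem is *hard at scale* $t=t(d)$ if circuits of size $\mathrm{poly}(t)$ distinguish $\mathrm{poly}(t)$ samples from uniform pairs with advantage $o(1)$.

See [4] for binary LPN, [1] for low noise, and [15] for large fields. Section 5 also assumes one-way functions secure against polynomial-size circuits, and hence pseudorandom generators [13].

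One supplementary result uses a different assumption.

**Assumption H.** There is $c_0>0$ such that, for every sufficiently small constant $\eta$, no $\mathrm{poly}(d)$-time learner attains risk $c_0\eta$ at level $(\eta,\eta)$ for $d$-dimensional halfspaces on $\mathrm{poly}(d)$-bit instances.

Diakonikolas et al. [7] derive this hardness for real-valued instances from subexponential hardness of learning with errors. We assume its finite-precision form.

## 4 REMOVING THE UNLABELED DATA

### 4.1 Learning from a Pool

We first isolate the operation that a supervised learner lacks.

**Definition 3 (Label copier).** A *$k$-copier from level $\nu$ to level $\nu'$* is a randomized map $K:\{\pm1\}\to\{\pm1\}^k$ with the following property. For every $y$ and every $e\le\nu_y$, there is a distribution $\Lambda_{y,e}$ on $[0,\nu'_y]$ for which these two experiments have the same output law:

- flip $y$ with probability $e$, and apply $K$;
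- draw $e'\sim\Lambda_{y,e}$, and output $k$ copies of $y$, each flipped independently with probability $e'$.

The copier knows neither $y$ nor $e$.

**THEOREM 1 (POOL SIMULATION).** *Let a semi-supervised learner $A$ use $m$ labels and have risk $\varepsilon$ at level $\nu'$. Given a $k$-copier $K$ from $\nu$ to $\nu'$, there is a supervised learner with risk $2\varepsilon$ at level $\nu$ that uses at most $4m^{1+1/k}$ examples. It is efficient if $A$ and $K$ are. If $\nu=\nu'=(0,0)$, then $3m$ examples suffice.*

PROOF. Let $N=\lceil4m^{1+1/k}\rceil$. For independent uniform $I_1,\dots,I_m\in[N]$, let $E$ be the event that index $N$ does not occur and that no index occurs more than $k$ times. Then
$$\Pr[E^c]\le\frac mN+\binom m{k+1}N^{-k}\le\frac38 .$$

*The learner.* Draw examples $(x_i,\hat y_i)$ for $i<N$, and compute each $K(\hat y_i)$. Draw $I_1,\dots,I_m$ conditioned on $E$. To classify $x$, set $x_N=x$ and run $A$ as follows.

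- Its $j$th labeled example is $x_{I_j}$, with the next unused coordinate of $K(\hat y_{I_j})$.
- Each unlabeled example is $x_J$, for a fresh uniform $J\in[N]$.

Return the prediction of the resulting hypothesis at $x$. Fixing all coins during training makes this rule a circuit in $x$.

*An ideal experiment.* Draw $x_1,\dots,x_N\sim D$ and $e'_i\sim\Lambda_{f(x_i),e(x_i)}$, independently over $i$. Run $A$ with unconditioned indices, and flip the label afresh with probability $e'_i$ at each occurrence of $i$.

Given the pairs $(x_i,e'_i)$, the examples come from an environment of level $\nu'$. If an instance occupies several positions, its flip probability is the average over those positions. The output $g$ therefore errs on an expected fraction at most $\varepsilon$ of the positions. By symmetry,
$$\Pr[g(x_N)\ne f(x_N)]\le\varepsilon .$$

By Definition 3, the ideal experiment conditioned on $E$ gives the input of $A$ and the test point the same joint law as our learner does. Our risk is thus at most $\varepsilon/\Pr[E]\le8\varepsilon/5$. We sample from $E$ by rejection and stop after $O(\log(1/\varepsilon))$ attempts, which adds at most $2\varepsilon/5$.

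Without noise, a label can be repeated any number of times. Take $N=3m$, and let $E$ require only that index $N$ does not occur. Then $\Pr[E]\ge2/3$, and the same proof applies. $\square$

**Remark 1.** The identity is a 1-copier from any level to itself, and the learner above needs the labels of at most $m$ of its examples. Up to a factor of two in risk, a learner with $m$ labels therefore never needs more than $4m^2$ unlabeled examples.

### 4.2 Copying a Label by Moment Matching

If $k$ copies of $y$ are flipped independently with probability $u$, the probability of each output is a polynomial in $u$ of degree at most $k$. Two measures on $u$, even signed ones, therefore produce the same output law whenever their moments of orders $0,\dots,k$ agree. We write $\equiv$ for this relation.

**LEMMA 1.** *For $\theta\in(0,1)$ and $k\ge1$, there is an efficient $k$-copier from one-sided hardness $(\theta/4)^k$ to one-sided hardness $\theta$. If $\theta<1/2$, there is also one from two-sided rate $(\theta/4)^k$ to two-sided rate $\theta$.*

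PROOF. Let $u_j=\theta(1+\cos(j\pi/k))/2$ for $0\le j\le k$, and let $\ell_j$ be the Lagrange polynomials of these nodes. Let $\mathcal T_k$ be the Chebyshev polynomial. The sign of $\ell_j(1)$ is $(-1)^j=\mathcal T_k(2u_j/\theta-1)$. Hence
$$\Gamma:=\sum_j|\ell_j(1)|=\mathcal T_k(2/\theta-1)\le(4/\theta-2)^k\le(4/\theta)^k-1 .$$

Put $\Lambda(u_j)=|\ell_j(1)|/\Gamma$. The copier draws $u\sim\Lambda$ and outputs $k$ copies of $\hat y$, each flipped independently with probability $u$. In the one-sided case, it instead outputs $k$ negative labels when $\hat y=-1$. True negatives are then copied exactly.

In every remaining case, a correct $\hat y$ produces flips of $y$ with probability $u\sim\Lambda$. An incorrect $\hat y$ produces flips with probability $v=1$ in the one-sided case, or $v=1-u$ in the two-sided case. Either way $v\in[\theta,1]$, so
$$\delta_v\equiv\sum_j\ell_j(v)\,\delta_{u_j},\qquad |\ell_j(v)|\le|\ell_j(1)|=\Gamma\Lambda(u_j).$$

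The overall mixture is thus equivalent to a measure on the nodes, of total mass one, whose weight at $u_j$ is at least $(1-e-e\Gamma)\Lambda(u_j)$. This is nonnegative for $e\le(\theta/4)^k$. $\square$

The second copier accepts any two-sided rate, but its output is much noisier.

**LEMMA 2.** *For each $\eta\in(0,1/2)$ there is $\lambda\ge2$ such that, for every $k$, there is an efficient $k$-copier from two-sided rate $\eta$ to two-sided rate $(1-\lambda^{-2k-2})/2$.*

PROOF. We describe a flip probability $u$ by its bias $1-2u$. For $1\le j\le k+1$, let $\beta_j=\lambda^{-2j}$ and $\gamma_j=\lambda^{1-2j}$. Define
$$Q(z)=\prod_i\frac{z+\gamma_i}{z-\gamma_i},\qquad \Phi(z)=\frac{z\,Q(z)}{\prod_i(z^2-\beta_i^2)} .$$

The residue of $\Phi$ at $\pm\beta_j$ is $Q(\pm\beta_j)/\big(2\prod_{i\ne j}(\beta_j^2-\beta_i^2)\big)$. Here $Q(\beta_j)=1/Q(-\beta_j)$ has sign $(-1)^j$, and the product has sign $(-1)^{j-1}$. We can thus write the residues at $-\beta_j$ and $\beta_j$ as $-A_j$ and $-B_j$, where $A_j>0$ and $B_j=Q(\beta_j)^2A_j$.

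The residue $C_j$ at $\gamma_j$ is positive, because $\prod_{i\ne j}(\gamma_j-\gamma_i)$ and $\prod_i(\gamma_j^2-\beta_i^2)$ both have sign $(-1)^{j-1}$.

For $0\le s\le k$ we have $z^s\Phi(z)=O(|z|^{-2})$, so the residues of $z^s\Phi$ sum to zero. That is,
$$\sum_jA_j\delta_{-\beta_j}\equiv\sum_jC_j\delta_{\gamma_j}-\sum_jB_j\delta_{\beta_j}. \tag{1}$$

The copier picks $j$ with probability proportional to $A_j$ and outputs $k$ independent copies of $\hat y$ with bias $\beta_j$. Relative to $y$, the bias is $\beta_j$ with probability $1-e$ and $-\beta_j$ with probability $e$. By (1), this mixture is equivalent, up to normalization, to
$$\sum_j\big((1-e)A_j-eB_j\big)\delta_{\beta_j}+e\sum_jC_j\delta_{\gamma_j}. \tag{2}$$

Finally, $|Q(\beta_j)|$ is a product of factors $(1+r)/(1-r)\le\exp(3r)$. Here $r$ ranges over negative odd powers of $\lambda$, each used at most twice. Hence $Q(\beta_j)^2\le\exp(16/\lambda)$. Choose $\lambda$ so that $\exp(16/\lambda)\le(1-\eta)/\eta$. Then (2) is nonnegative and is supported on biases in $[\lambda^{-2k-2},1]$. $\square$

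### 4.3 Learning from One-sided and Two-sided Inaccurate Supervision

Under one-sided noise, a supervised learner can lower the hardness by discarding observed negatives. This lets it apply Lemma 1 at the original noise level.

**THEOREM 2 (ONE-SIDED LIMIT).** *Fix $h\in(0,1)$. Suppose an efficient semi-supervised learner has label bound $m=M\varepsilon^{-c}$ under one-sided noise of hardness $h$. Then an efficient supervised learner attains risk $\varepsilon$ under the same noise with*
$$m\exp\big(O(\sqrt{\log m})\big)$$
*examples. The implicit constant depends only on $h$ and $c$.*

PROOF. Let $k=\lceil\sqrt{\ln m}\,\rceil$ and $\rho=(1-h)(h/4)^k$. Keep every observed positive, and keep each observed negative with probability $\rho$. The kept examples come from an environment with the same target and a distribution $D_1\ge\rho D$. Its hardness is at most
$$\frac{\rho h}{1-h+\rho h}\le(h/4)^k .$$

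Run the given learner at accuracy $\rho\varepsilon/4$, where it uses $m'=(4/\rho)^cm$ labels. Theorem 1 and Lemma 1 give risk $\rho\varepsilon/2$ under $D_1$, and hence risk $\varepsilon/2$ under $D$.

This requires $N\le4(m')^{1+1/k}$ kept examples. A sample of size $O((N+\log(1/\varepsilon))/\rho)$ supplies them except with probability $\varepsilon/2$. The total is $m^{1+1/k}\exp(O(k))$, as claimed. $\square$

**THEOREM 3 (TWO-SIDED LIMITS).** *Let $A$ be an efficient semi-supervised learner. If $A$ uses $m$ labels for risk $\varepsilon$ at two-sided rate $\eta$, then efficient supervised learners attain risk $2\varepsilon$:*

*(a) at rate $\eta$, with $4m^2$ examples;*

*(b) at rate $(\eta/4)^k$, with $4m^{1+1/k}$ examples, for every integer $k\ge1$.*

*(c) Suppose instead that $A$ handles every input rate $\eta<1/2$ and every $\varepsilon$, using $M(\varepsilon(1-2\eta))^{-c}$ labels and time polynomial also in $1/(1-2\eta)$. Put $m=M\varepsilon^{-c}$. Then, at each fixed rate, an efficient supervised learner attains risk $\varepsilon$ with $m\exp(O(\sqrt{\log m}))$ examples.*

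PROOF. Apply Theorem 1 with the identity for (a) and with Lemma 1 for (b). For (c), use Lemma 2 with $k=\lceil\sqrt{\ln m}\,\rceil$, and run $A$ at accuracy $\varepsilon/2$. It uses $m'=m\exp(O(k))$ labels, so $4(m')^{1+1/k}=m\exp(O(\sqrt{\log m}))$. $\square$

**Remark 2.** Discarding examples does not give a two-sided version of Theorem 2, because it lowers the noise on one class by raising it on the other. Part (c) shows that a polynomial saving at a fixed rate must exploit the noise bound. It cannot come from a learner whose cost is polynomial in $1/(1-2\eta)$.

## 5 SEPARATIONS

In this section we show that the limits above can be reached. We proceed in three steps:

- (i) **A lifting construction** turns an advantage of repeated labels into an advantage of unlabeled data.
- (ii) **Under one-sided noise**, hyperplanes over a large field match Theorem 2.
- (iii) **Under two-sided noise**, parities and halfspaces match Theorem 3(a), and parities also match Theorem 3(b).

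### 5.1 From Repeated Labels to Unlabeled Data

Fix a base class $\mathcal B$ and a growing parameter $t$, with base instances of length $\mathrm{poly}(t)$. Let $T=t^3$. We use two standard tools.

**Secret sharing.** Shamir's scheme [20], applied coordinatewise, splits $y\in\{\pm1\}^T$ into $T$ shares. Any $t$ shares determine $y$ efficiently. Any $t-1$ shares are independent and uniform, whatever $y$ is.

**Commitments.** Let $G:\{0,1\}^T\to\{0,1\}^{3T}$ be a pseudorandom generator. Naor's commitment [17] to a bit $b$, with public string $\omega$ and random seed $r$, is $G(r)\oplus b\omega$. Strings are committed bit by bit. For every $\omega$, unopened commitments are pseudorandom. Call $\omega$ *binding* if it is not of the form $G(r)\oplus G(r')$. All but a $2^{-T}$ fraction of strings are binding, and for these no commitment opens to two values.

**Definition 4 (Lifted class).** A *catalog* is a tuple
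$$P=(\omega,z_1,\dots,z_T,\mathrm{com}_1,\dots,\mathrm{com}_T),$$
where each $z_a$ is a base instance. It is *honest* if $\omega$ is binding and the commitments contain a sharing of $y=(\phi(z_a))_{a\le T}$ for some $\phi\in\mathcal B$.

An instance $(P,a,s,r)$ is *valid* if the seeds $r$ open $\mathrm{com}_a$ to $s$. For honest $P$, let $f_P$ equal $y_a$ on valid instances with catalog $P$ and index $a$, and let it equal $-1$ elsewhere. The lifted class is $\mathcal B^{(t)}=\{f_P:P\text{ honest}\}$.

An honest catalog determines $y$, so $f_P$ is well defined. Instances have length $n$ with $t\le n\le\mathrm{poly}(t)$. Different catalogs give disjoint positive sets, so the VC dimension is at most one.

**LEMMA 3 (SUPERVISED LEARNING STAYS HARD).** *Suppose an efficient supervised learner for $\mathcal B^{(t)}$ uses at most $t-2$ examples and has constant risk $\varepsilon_0$ at level $\nu$. Then $\mathcal B$ has a supervised learner with risk $\varepsilon_0+o(1)$ at level $\nu$ that uses fewer than $t^3$ examples and time $\mathrm{poly}(t)$.*

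PROOF. Fix a base environment with target $\phi$. Take $t-2$ labeled examples, one test instance, and $T-t+1$ further instances. Place these $T$ instances in random order as $z_1,\dots,z_T$.

First consider an experiment that knows $\phi$. It chooses $\omega$ uniformly, shares the true labels, and commits to the shares. This gives a catalog $P$ and one valid instance $x_a$ for each index. It trains the given learner on the $x_a$ at the $t-2$ training positions, with their noisy labels. It then predicts at the test position.

The catalog is honest except with probability $2^{-T}$. The $t-1$ positions are uniform and distinct, and they are independent of $(x_a)_{a\le T}$. Their law is within total variation $t^2/T$ of independent uniform positions. With independent positions, the experiment uses an environment of level $\nu$ for $f_P$. The error probability is therefore at most $\varepsilon_0+o(1)$.

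Now replace all unopened commitments by uniform strings. After all other randomness is fixed, the error event is computed by a $\mathrm{poly}(t)$-size circuit from these commitments. Its probability therefore changes by $o(1)$.

Only $t-1$ shares remain in use, so they can be sampled uniformly without knowing $y$. The prediction no longer requires $\phi$. Fixing its coins gives the base learner. $\square$

**Definition 5 ($k$-fold example).** A $k$-fold example of level $\nu$ is an instance $z$ with $k$ labels. Given $z$ and a possibly random number $e\le\nu_{\phi(z)}$, the labels are independent flips of $\phi(z)$ with probability $e$.

**LEMMA 4 (SEMI-SUPERVISED LEARNING BECOMES EASY).** *Let $\Delta=1-\nu_+-\nu_->0$. Suppose that a learner $L$ for $\mathcal B$, given $m_0$ i.i.d. $k$-fold examples of level $\nu$ from any distribution, outputs a hypothesis with true risk at most $\alpha$ with probability at least $3/4$. Then, for every $\varepsilon\le1/2$, the class $\mathcal B^{(t)}$ has a semi-supervised learner with risk $32(\alpha+\varepsilon)/\Delta$ at level $\nu$ that uses*
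$$O\big(k^2m_0\,t^{1-1/k}\varepsilon^{-4}\big) \tag{3}$$
*labels. Its time is polynomial in $t$, $k$, $1/\varepsilon$ and the time of $L$.*

PROOF. We build a list of candidates, starting with the constant $-1$, and then select one.

*Step 1: inspect the unlabeled data.* For each catalog and index, record the frequency of valid instances in an unlabeled sample. For the target catalog, write $\hat p_a$ for these frequencies and $p_a$ for the true masses. By Hoeffding's inequality, $\mathrm{poly}(k,t,1/\varepsilon)$ examples ensure, except with probability $\varepsilon$, that
$$|\hat p_a-p_a|\le\frac{\varepsilon}{2kT}\quad\text{for all }a\le T. \tag{4}$$

We process each catalog whose total frequency is at least $2\varepsilon$. There are at most $1/(2\varepsilon)$ of them. Only the target catalog needs analysis, and we assume (4).

If the target catalog is not processed, the constant $-1$ has true risk at most $3\varepsilon$. If it is processed and $t$ distinct indices were seen, we reconstruct $y$ and add the exact target to the list.

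Otherwise, let $H=\{a:\hat p_a\ge\varepsilon/t\}$. Fewer than $t$ frequencies are nonzero, so
$$\sum_{a\in H}\hat p_a\ge\varepsilon,\qquad\sum_{a\notin H}p_a\le2\varepsilon,\qquad\Big|\frac{p_a}{\hat p_a}-1\Big|\le\frac1{2k}\quad(a\in H). \tag{5}$$

*Step 2: collect repeated labels.* Set $\mu=2k(t/\varepsilon)^{1-1/k}$ and $w(p)=(1-\exp(-\mu p))^k$. For $\varepsilon/t\le p\le1$ we have $\mu p\ge2kp^{1/k}$. Concavity then gives
$$w(p)\ge p\,(1-\exp(-2k))^k\ge p/2 .$$
Concavity, monotonicity and (5) also give $w(p_a)/w(\hat p_a)\in[1/2,2]$ for $a\in H$.

A *trial* draws $k$ labeled batches, each of independent $\mathrm{Poisson}(\mu)$ size. An index $a\in H$ is *hit* if every batch contains a valid instance with this catalog and index. These events are independent over $a$ and have probabilities $w(p_a)$.

Retain each hit index independently with probability $\hat p_a/(4w(\hat p_a))\le1$. Overall, index $a$ is retained with probability $r_a\in[\hat p_a/8,\hat p_a/2]$, and $\sum_a r_a\le1/2$. If exactly one index $a$ is retained, the trial succeeds. It outputs $z_a$ together with the first label of $a$ in each batch.

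A trial outputs index $a$ with probability at least $r_a/2\ge\hat p_a/16$. Its success probability thus lies in $[\varepsilon/16,1/2]$. Successful trials give i.i.d. $k$-fold examples of level $\nu$, in which each $a\in H$ has probability at least $p_a/16$.

*Step 3: run the base learner.* An *attempt* makes $\lceil128m_0/\varepsilon\rceil$ trials and runs $L$ on the first $m_0$ successes. It aborts if there are too few successes, if it would use more than eight times its expected number of labels, or if $L$ exceeds its time bound. By Markov's inequality, each of the first two events has probability at most $1/8$.

From the output $\psi$ of $L$, form the candidate that predicts $\psi(z_a)$ on valid instances of this catalog and $-1$ elsewhere. With probability at least $1/2$, its true risk is at most $16\alpha+2\varepsilon$. We make $\lceil\log_2(1/\varepsilon)\rceil$ attempts, so that all fail with probability at most $\varepsilon$.

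*Step 4: select a candidate.* Let $\theta=(1-\nu_++\nu_-)/2$, and define
$$S(g)=\mathbb E\big[\mathbf 1\{g(x)=+1\}\,(\theta-\mathbf 1\{\hat y=+1\})\big].$$
The probability of observing $+1$ is at least $\theta+\Delta/2$ on true positives and at most $\theta-\Delta/2$ on true negatives. Hence
$$\tfrac\Delta2R(g)\le S(g)-S(f)\le R(g).$$

With $O(\varepsilon^{-2}\log(1/\varepsilon))$ fresh labels, we estimate all scores within $\varepsilon$, except with probability $\varepsilon$. We output the empirical minimizer.

Outside events of total probability $3\varepsilon$, some candidate has true risk at most $16\alpha+3\varepsilon$, and the output has true risk at most $2(16\alpha+5\varepsilon)/\Delta$. This proves the risk bound. Each attempt uses $O(k\mu m_0/\varepsilon)$ labels, and summing over attempts and catalogs gives (3). $\square$

### 5.2 One-sided Inaccurate Supervision

**THEOREM 4 (ONE-SIDED SEPARATION).** *Fix $h\in(0,1)$. Assume that one-way functions exist, and that $\mathrm{LPN}(q,d,h/(1+h))$ is hard at scale $d^{\ln d}$ for primes $q=d^{\Theta(\log d)}$. Then there is a class of VC dimension at most one such that, under one-sided noise of hardness $h$:*

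- *an efficient semi-supervised learner has label bound $M\varepsilon^{-9}$, where $M\to\infty$;*
- *supervised learning needs $M\exp(\Omega(\sqrt{\log M}))$ examples for risk $1/4$.*

PROOF. The base instances are pairs $(z,v)\in\mathbb F_q^{d+1}$. The concept $\phi_\sigma$ is negative exactly on the hyperplane $v=\langle z,\sigma\rangle$.

*Repeated labels make the base class easy.* Take $m_0=\lceil8d/\alpha\rceil$ and $k=\lceil\ln(8m_0)/\ln(1/h)\rceil$. Predict $-1$ exactly on the span of the instances whose $k$ labels are all negative.

Every sampled true negative is included. The probability that some true positive is included is at most $m_0h^k\le1/8$. While the span of the sampled true negatives misses more than $\alpha$ of negative mass, the next example enlarges it with probability at least $\alpha$. This can happen only $d$ times. By Markov's inequality, the final span misses mass at most $\alpha$ with probability at least $7/8$. The hypothesis of Lemma 4 follows.

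*The label bound.* To obtain risk $\varepsilon$, use Lemma 4 with both accuracy parameters equal to $(1-h)\varepsilon/64$. Then $k\le C\ln(d/\varepsilon)$ for a constant $C=C(h)$, and (3) is $O(d^2t^{1-1/k}\varepsilon^{-6})$.

Choose $t=\lceil d^{6C\ln d}\rceil$ and a prime $q\in[t^4,2t^4]$. If $\varepsilon\ge1/d$, then $t^{1/k}\ge d^3$. If $\varepsilon<1/d$, then $d^2\le\varepsilon^{-3}/d$. In both cases the number of labels is at most $M\varepsilon^{-9}$, with $M=\Theta(t/d)$. Since $\ln d=\Theta(\sqrt{\log M})$, we have
$$t-1=M\exp(\Theta(\sqrt{\log M})).$$

*The lower bound.* Suppose $t-2$ examples suffice for risk $1/4$. Lemma 3 then gives a base learner with risk $1/4+o(1)$.

Consider the environment that draws uniformly from the hyperplane with probability $1/2$, and uniformly from $\mathbb F_q^{d+1}$ otherwise. It flips each positive with probability $h$. We simulate it from LPN samples with $\tau=h/(1+h)$. With probability $(1-h)/2$, output a uniform pair labeled $+1$. Otherwise, output an LPN sample labeled $-1$. The simulation has total variation error at most $1/q$ per example, and at most $t^3/q=o(1)$ overall.

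For the learned $g$, let $\pi_+$ be the probability of predicting $+1$ on a uniform pair. Let $\pi_-$ be the probability of predicting $-1$ on the hyperplane. The risk bound gives $\mathbb E[\pi_++\pi_--1]\ge1/2-o(1)$.

The probability that $g$ predicts $+1$ on a uniform pair exceeds that on a fresh LPN sample by $(1-\tau)(\pi_++\pi_--1)$. If the supplied samples are uniform, the difference is zero. This gives a $\mathrm{poly}(t)$-size distinguisher with constant advantage, a contradiction. $\square$

### 5.3 Two-sided Inaccurate Supervision

**THEOREM 5 (TWO-SIDED SEPARATIONS).** *Assume that one-way functions exist, and fix $\delta>0$. Each statement below holds for some class of VC dimension at most one, with $M\to\infty$ or $m\to\infty$.*

*(a) Fix an integer $k\ge1$ and let $\eta=d^{-1/(k+1)}/8$. Assume that $\mathrm{LPN}(2,d,2(\eta/4)^k)$ is hard at scale $d$. An efficient semi-supervised learner has label bound $M\varepsilon^{-5}$ at rate $\eta$. Supervised learning needs $M^{1+1/k-\delta}$ examples for risk $1/4$, even at rate $(\eta/4)^k$.*

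*(b) Fix a constant $\eta\in(0,1/2)$. Assume that $\mathrm{LPN}(2,d,2\eta)$ is hard at scale $2^{d^\zeta}$ for some $\zeta>0$. At rate $\eta$, an efficient semi-supervised learner has label bound $M\varepsilon^{-5}$, while supervised learning needs $M^{1+\Omega(1/\log\log M)}$ examples for risk $1/4$.*

*(c) Under Assumption H, fix a sufficiently small constant $\eta$. At rate $\eta$, an efficient semi-supervised learner attains risk $704\eta^2$ with $m$ labels, while supervised learning needs $m^{2-\delta}$ examples even for the larger risk $c_0\eta/2$.*

PROOF. For (a) and (b), the base class consists of the parities $\phi_\sigma(z)=(-1)^{\langle z,\sigma\rangle}$ on $\mathbb F_2^d$. We use Gaussian elimination on equations that are likely to be correct, as in [19]. Suppose that the integer $j$ satisfies
$$d\Big(\frac\eta{1-\eta}\Big)^j\le\frac18. \tag{6}$$

Scan $m_0=\lceil8\cdot2^jd/\alpha\rceil$ $j$-fold examples. Keep an example if its labels agree and its instance lies outside the span of those already kept. While the span misses mass greater than $\alpha$, each example is kept with probability at least $2^{-j}\alpha$. At most $d$ examples are kept. By Markov's inequality, the final span misses mass at most $\alpha$ with probability at least $7/8$.

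Condition on the instances, their flip probabilities, and which examples have agreeing labels. This fixes the kept set. Each kept label is then wrong with probability at most $(\eta/(1-\eta))^j$. By (6), all are correct with probability at least $7/8$. In that case any parity consistent with them is correct on the span.

Lemma 4 now gives label bound $M\varepsilon^{-5}$, with
$$M=\Theta\big(j^2\,2^j\,d\,t^{1-1/j}\big). \tag{7}$$

For the lower bound, suppose $t-2$ examples give risk $1/4$ at a rate $\eta'\le\eta$. Apply the base learner from Lemma 3 to samples of $\mathrm{LPN}(2,d,2\eta')$. It predicts a fresh noisy label with probability at least $1/2+(1-2\eta')/4-o(1)$. On uniform samples, this probability is $1/2$. Hardness at scale $t$ therefore implies that $t-1$ examples are needed.

For (a), take $j=k+1$, which satisfies (6), and $\eta'=(\eta/4)^k$. Let $t=d^s$ for a constant $s$. Then $M=\Theta(d^{1+sk/(k+1)})$, and a sufficiently large $s$ gives $t-1\ge M^{1+1/k-\delta}$.

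For (b), take $\eta'=\eta$, $t=\lceil2^{d^\zeta}\rceil$, and the least $j$ satisfying (6). Then $j=\Theta(\log d)=\Theta(\log\log M)$. By (7),
$$t/M=t^{1/j}/\mathrm{poly}(d)=M^{\Omega(1/\log\log M)} .$$

For (c), the base class consists of halfspaces. We use Theorem 1.8 of [8]. Under two-sided rate $\eta'$, it gives a polynomial-time algorithm that uses $\mathrm{poly}(d/\gamma)$ examples and, with high probability, has error at most $\eta'+\gamma$ against the noisy labels.

Given 2-fold examples, keep those whose labels agree. Each is kept with probability at least $1/2$, so the resulting distribution is at least $D/2$. Its noise rate is at most $2\eta^2$. With $\gamma=\eta^2$, the algorithm of [8] has noisy error at most $3\eta^2$. Its true risk is thus at most $5\eta^2$ on the new distribution, and at most $10\eta^2$ on $D$.

Apply Lemma 4 with $k=2$, $\alpha=10\eta^2$, $\varepsilon=\eta^2$ and $\Delta\ge1/2$. It gives risk $704\eta^2$ with $m=\mathrm{poly}(d)\sqrt t$ labels. For $t=d^s$, Lemma 3 and Assumption H show that risk $c_0\eta/2$ needs $t-1$ examples. A sufficiently large $s$ makes this at least $m^{2-\delta}$. $\square$

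**Remark 3.** Taking $k=1$ in (a) gives the nearly quadratic separation at a common noise level. It uses only polynomial hardness of LPN with noise $\Theta(d^{-1/2})$. In Theorems 4, 5(a) and 5(b), the hard environments use a constant flip probability within each class, whereas the semi-supervised learners tolerate every instance-dependent noise pattern within the bound.

## 6 CONCLUSION

We have studied how many labels unlabeled data can save an efficient, distribution-free learner whose label bound is polynomial in the inverse accuracy. Without noise, the saving is at most a constant factor. Under one-sided noise it is at most $\exp(O(\sqrt{\log m}))$, and under two-sided noise it is at most $O(m)$. Under the stated LPN assumptions, the one-sided bound is attained at every constant hardness, and the two-sided exponent is optimal at inverse-polynomial rates. In this worst-case sense, more than a constant-factor saving is possible only when labels are noisy, and the saving can be much larger when both classes are affected.

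Two questions remain. At a constant two-sided rate, our nearly quadratic separation holds only at a fixed accuracy. For learners that must reach every accuracy, the largest saving lies between $m^{\Omega(1/\log\log m)}$ and $O(m)$. In addition, our separating classes are cryptographic constructions, and it would be valuable to find the same effect in a natural class.
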